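# Exact Shapley Fairness with a Stable Optimal Arrival Order in Convex Temporal Cooperative Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a temporal cooperative game (TCG), worth depends on the order in which agents arrive, and rewards are paid irrevocably along the way. Goyal, Doshi and Nath showed that Shapley fairness conflicts with *incentive for optimal arrival* (I4OA), which asks every agent to weakly prefer the optimal order to all others. We prove that in convex games the conflict disappears if the optimal order is instead required to be an equilibrium. Here a game is convex if marginal contributions weakly increase with the set of predecessors, the empty set included.

For every known, monotone, convex TCG and every optimal order, we construct a nonnegative, sequentially efficient and online individually rational rule with three properties. The optimal order is a strong equilibrium when agents commit to arrival times, and a subgame-perfect outcome when they observe arrivals. Every agent receives exactly its extended Shapley value on average over orders. Every agent receives at least that value in the optimal order. The theorem holds for every prior over orders, with the corresponding random-order value as the benchmark.

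For games with nonnegative pairwise precedence synergies and the uniform prior, we obtain I4OA itself. For convex games we also give a polynomial-time sampling algorithm that either improves a given order or stabilizes it with arbitrarily small fairness error.

## 1 Introduction

Suppose several firms agree to build a shared software platform, each supplying one module. A module is worth more when the modules it builds on are already installed, so some installation orders create more value than others. The firms choose when to deliver, and the revenue from each delivery is divided at once. Paying each firm its marginal contribution is fair on average, but every firm then wants to deliver last. Paying more to early firms can start a race to be first. Can one rule be fair and also sustain the best order?

Goyal, Doshi and Nath (2025) formalized such problems as *temporal cooperative games*. Their rules distribute the whole worth of every sequence (*sequential efficiency*, SE) and never take a payment back (*online individual rationality*, OIR). Their incentive axiom, I4OA, is meant to make the optimal order an equilibrium. Their central result is that these three axioms are incompatible with the extension of the Shapley value to TCGs.

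I4OA, however, compares the optimal order with all other orders, including those that an agent has no power to bring about. We show that in convex games the equilibrium and Shapley fairness can both be had exactly, even when coalitions may deviate. The result is not a consequence of I4OA, which can fail in these same games.

### 1.1 Our Contributions

- **Stability with exact fairness (Theorem 2).** In every monotone TCG that is convex in the sense of Definition 2, some nonnegative rule satisfying SE and OIR stabilizes any chosen optimal order. It pays the extended Shapley value exactly on average, and at least that value in equilibrium. Any prior over orders is allowed. For order-independent games, the theorem recovers Shapley's theorem that the value of a convex game lies in the core.
- **Limits (Examples 1 and 2).** The equilibrium guarantee in this theorem cannot be strengthened to I4OA or to immunity against side payments. Convexity cannot be weakened by exempting the first arrival.
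- **Stability alone (Theorem 1).** For arbitrary monotone TCGs, at most $n+1$ inequalities decide whether an order can be stabilized. They can hold when I4OA is infeasible.
- **Coexistence with I4OA (Theorem 3).** With nonnegative pairwise precedence synergies, I4OA, OIR, SE and the extended Shapley value are compatible. Goyal et al. asked for such a class.
- **Computation (Theorem 4).** In convex games, a given order can be either improved or stabilized in time polynomial in the number of agents. The incentives are exact, and fairness holds up to a sampling error.

### 1.2 Related Work

Nowak and Radzik (1994) introduced order-dependent worths and the value we use as the fairness benchmark. Sánchez and Bergantiños (1997) proposed another value, and Michalak et al. (2014) implemented both by noncooperative procedures. The closest work is Goyal et al. (2025), whose model and axioms we adopt. Their definition of convexity omits the empty sequence and ours includes it. Their convex counterexamples are therefore outside our class, and our results do not contradict theirs.

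For order-independent worths, Ge et al. (2024) and Aziz et al. (2025) study incentives for early arrival. Lim (2026) studies voluntary entry and implements any efficient allocation with signed payments. For classical convex games, the Shapley values of the subgames already give a rule with all the properties we want (Sprumont, 1990). That rule pays the same amounts in every full order, which is impossible once orders differ in worth. Caragiannis and Rathi (2022) study the query complexity of finding a good order when values are monotone in the predecessors.

We borrow several ideas. Mixing priority rules to meet prescribed expectations comes from reduced-form auctions (Border, 1991; Alaei et al., 2012; Cai et al., 2012). Penalizing a few suspects while keeping the budget balanced is familiar from partnership games (Legros and Matthews, 1993). Moving one coalition to the front of an optimal order resembles the core arguments for spanning tree games (Bird, 1976; Granot and Huberman, 1981). Our algorithm uses approachability (Blackwell, 1956). The main new ingredients are the choice of suspects, a lemma that merges many orders into one, and an exchange argument between two independent random orders.

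## 2 Preliminaries

Let $N=\{1,\dots,n\}$ with $n\ge2$, and write $[k]=\{1,\dots,k\}$. A *sequence* $\rho$ is an ordered list of distinct agents, possibly empty, and $P(\rho)$ is its set of agents. It is *full* if $P(\rho)=N$. Appending $i$ gives $\rho+i$. The prefixes of $\rho$ include $\emptyset$ and $\rho$.

A TCG assigns a worth $v(\rho)$ to every sequence. Throughout, $v$ is commonly known, $v(\emptyset)=0$, and $v$ is *monotone*: $v(\rho+i)\ge v(\rho)$. If $\rho_i$ is the part of $\rho$ before agent $i$, its marginal contribution is
$$m_i(\rho)=v(\rho_i+i)-v(\rho_i)\ge0 .$$
We write $m_A(\rho)=\sum_{i\in A}m_i(\rho)$, and $x(A)=\sum_{i\in A}x_i$ for a vector $x$.

We fix a full *target* sequence $\pi^*$ and label the agents so that $\pi^*=(1,\dots,n)$. It is *optimal* if it maximizes $v$.

**Definition 1 (Rule).** A *rule* $\phi$ assigns to each sequence $\rho$ a nonnegative reward vector $\phi(\rho)$, supported on $P(\rho)$, and satisfies

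- **SE:** $\sum_i\phi_i(\rho)=v(\rho)$;
- **OIR:** $\phi(\rho)\le\phi(\rho+i)$ coordinatewise.

We write $\phi_A=\sum_{i\in A}\phi_i$. For optimal $\pi^*$, a rule satisfies **I4OA** if $\phi(\rho)\le\phi(\pi^*)$ for all $\rho$. In that case $x=\phi(\pi^*)$ is a *basis solution*: $x(N)=v(\pi^*)$ and $x(P(\rho))\ge v(\rho)$ for all $\rho$. Goyal et al. call the class of rules satisfying I4OA SeqShare.

**Definition 2 (Convexity).** A TCG is *convex* if
$$v(\rho+i)-v(\rho)\le v(\rho'+i)-v(\rho')$$
whenever $P(\rho)\subseteq P(\rho')$ and $i\notin P(\rho')$. The sequence $\rho$ may be empty.

Equivalently, each agent's contribution is an arbitrary nonnegative, nondecreasing function of its set of predecessors. For order-independent worths this is classical convexity.

**Definition 3 (Fairness).** A *prior* $\mu$ is a distribution over full sequences. Its random-order value is $\psi^\mu=\mathbb E_{\pi\sim\mu}\,m(\pi)$. A rule is *$\mu$-fair* if $\mathbb E_{\pi\sim\mu}\,\phi(\pi)=\psi^\mu$.

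For the uniform prior, $\psi^\mu$ is the Nowak–Radzik value, which Goyal et al. call the extended Shapley value (Ext-Shap).

We consider two ways in which agents may choose when to arrive.

*The commitment game.* Agents simultaneously choose real arrival times. Starting from distinct times that produce $\pi^*$, a coalition $Q$ can bring about exactly those full sequences in which the agents outside $Q$ keep their relative order. The target is a *strong equilibrium* (Aumann, 1959) if no nonempty coalition can bring about a sequence that all its members strictly prefer. It is a *Nash equilibrium* if this holds for singletons. By OIR and nonnegativity, staying out is never better than arriving at the end.

*The round-by-round game.* In each round, the absent agents observe the current sequence and simultaneously choose delays in $\{0,1,2,3\}$. The agent with the smallest delay joins, with ties broken uniformly at random. Payoffs are expected final rewards. Here the others can react to a deviation.

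**Definition 4 (Stability).** A rule *stabilizes* $\pi^*$ if $\pi^*$ is a strong equilibrium of the commitment game and the outcome of a subgame-perfect equilibrium of the round-by-round game.

Complete proofs are in the appendices.

## 3 The PrioShare Class of Mechanisms

Our rules cap the rewards of a few agents and leave the others unrestricted.

**Definition 5 (Watch list).** A *watch list* assigns to each sequence a set $W(\rho)\subseteq P(\rho)$, with
$$W(\pi^*)=N,\qquad W(\rho+i)\subseteq W(\rho)\cup\{i\}.$$
A rule is *$W$-safe* if $\phi_i(\rho)\le\phi_i(\pi^*)$ whenever $i\in W(\rho)$.

Convex combinations of $W$-safe rules are $W$-safe rules. Safety for the *full list* $W(\rho)=P(\rho)$ is exactly I4OA. We mostly use a much shorter list.

**Definition 6 (Queue list).** If $\rho$ is a prefix of $\pi^*$, let $W(\rho)=P(\rho)$. Otherwise $\rho=(1,\dots,k-1,j,\dots)$ for some $j>k$. Call $j$ the *jumper* and $k,\dots,j-1$ the *overtaken* agents. If some overtaken agent is absent from $\rho$, let $W(\rho)=\{j\}$. If all are present, call the last of them to arrive the *laggard* $\ell$, and let $W(\rho)=\{j,\ell\}$.

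This is a watch list, because the jumper and the laggard enter it at their own arrivals. Note that once there is a laggard, all of $[j]$ is present.

**Lemma 1.** *A rule that is safe for the queue list stabilizes $\pi^*$.*

*Proof Sketch.* The jumper and the laggard have reversed their order, so a deviating coalition contains one of them. Both stay watched whatever happens later. □

Fix a watch list $W$ and a strict *priority order* $\succ$ on $N$. A *top set* $S$ consists of the $k$ agents of highest priority, for some $k\ge1$. We always write $T=N\setminus S$. A sequence $\rho$ is *$S$-watched* if $S\cap P(\rho)\subseteq W(\rho)$. A *cap vector* $x\ge0$ is *admissible* if $x(N)=v(\pi^*)$ and $x(P(\rho))\ge v(\rho)$ for every $N$-watched $\rho$.

> **Algorithm 1: PrioShare$(W,\succ,x)$.** When an arrival produces the sequence $\rho$, offer the increase in worth to the agents of $P(\rho)$ in decreasing priority. An agent $i\in W(\rho)$ takes as much as it can without its total reward exceeding $x_i$. An agent outside $W(\rho)$ takes all that is left.

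**Lemma 2.** *If $x$ is admissible, PrioShare is a $W$-safe rule with $\phi(\pi^*)=x$. For every top set $S$ and full sequence $\pi$,*
$$\phi_S(\pi)=\min_\rho\ \{x(S\cap P(\rho))+v(\pi)-v(\rho)\},\tag{1}$$
*where $\rho$ ranges over the $S$-watched prefixes of $\pi$. Equivalently, $\phi_S(\pi)-m_S(\pi)=\min_\rho g(x;\pi,\rho)$, where*
$$g(x;\pi,\rho)=x(S\cap P(\rho))-m_{S\cap P(\rho)}(\pi)+m_{T\setminus P(\rho)}(\pi).\tag{2}$$

*Proof Sketch.* The minimum is attained at the last arrival at which money reaches $T$. □

Exact fairness now reduces to a one-sided inequality for each priority order.

**Lemma 3.** *Suppose that for each priority order $\succ$ there is a rule $\phi^\succ$ with $\mathbb E_\mu\phi^\succ_S\ge\psi^\mu(S)$ for all top sets $S$ of $\succ$. Then a convex combination of at most $n$ of these rules is $\mu$-fair.*

*Proof Sketch.* A hyperplane separating $\psi^\mu$ from the expected rewards fails for the priority order that sorts its coefficients. □

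### 3.1 Stability Without Fairness

**Theorem 1.** *For any monotone TCG and any target $\pi^*$, the following are equivalent.*

1. *Some rule makes $\pi^*$ a Nash equilibrium of the commitment game.*
2. *Some rule stabilizes $\pi^*$.*
3. *The inequality $v(\rho)+\sum_{i\notin P(\rho)}v(i)\le v(\pi^*)$ holds for every nonempty prefix $\rho$ of $\pi^*$ and for $\rho=(2,1)$.*

*Proof Sketch.* The only $N$-watched sequences of the queue list are the prefixes of $\pi^*$, the singletons and $(2,1)$. Nash equilibrium forces each of the resulting admissibility constraints. □

In particular, every optimal order can be stabilized if $v(\rho+i)\ge v(\rho)+v(i)$ always holds. This includes the three-agent majority game, which has no basis solution.

## 4 Caps for Convex Games

In this section the game is convex, $W$ is the queue list, and $\succ$ is fixed. We need caps that pay every agent at least its value, yet let every top set collect its value on average. We first construct caps for a single full *reference sequence* $\tau$.

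Call a subset of a top set $S$ *thin* if it has at most one element or equals $S\cap[k]$ for some $k$. Call a sequence $\rho$ *$S$-thin* if $S\cap P(\rho)$ is thin. Two observations drive the construction.

- **Any two thin subsets of $S$ are nested or disjoint.**
- **Every $S$-watched sequence is $S$-thin.** This is clear for prefixes of $\pi^*$. Otherwise, if $S\cap P(\rho)$ has more than one element, it equals $\{j,\ell\}\subseteq[j]$. Since $[j]\subseteq P(\rho)$, it then equals $S\cap[j]$.

**Definition 7 (Claim).** A *claim* is a triple $C=(S,\rho,\sigma)$, where $S$ is a top set, $\rho$ is an $S$-thin sequence, and $\sigma$ is an $S$-thin prefix of $\tau$. Its *support* is $A=S\cap P(\rho)$. With $K=A\setminus P(\sigma)$ and $Z=T\setminus P(\sigma)$, its *excess* is
$$e(C)=m_K(\rho)-m_K(\tau)-m_Z(\tau).$$

The excess is what the agents of $K$ would add by having their predecessors from $\rho$, less everything that the agents of $Z$ contribute in $\tau$.

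**Lemma 4 (Merging).** *Given claims $C_1,\dots,C_q$ with pairwise disjoint supports, one can construct a full sequence $\pi'$ with $v(\pi')\ge v(\tau)+\sum_a e(C_a)$.*

*Proof Sketch.* Interleave the sequences $\rho_a$ with suitable prefixes of $\tau$, and keep each agent's first occurrence. Thinness ensures that any agent who is harmed has already been charged for in some excess. □

**Lemma 5 (Covering).** *For any collection of claims there is $y\in\mathbb R^N_{\ge0}$ such that $y(A)\ge e(C)$ for each claim $C$ with support $A$, and $y(N)$ is the total excess of a subcollection with pairwise disjoint supports.*

*Proof Sketch.* After the singletons are covered, what remains is a covering problem for intervals on a line. □

**Proposition 1.** *If $\pi^*$ is optimal, then for every full $\tau$ there is an admissible $x^\tau\ge m(\tau)$ with the following property. Let $S$ be a top set, $\rho$ an $S$-watched sequence, and $\sigma$ an $S$-watched prefix of $\tau$. Put $A=S\cap P(\rho)$ and $B=S\cap P(\sigma)$. Then*
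$$x^\tau(A)\ \ge\ m_{A\cap B}(\tau)+m_{A\setminus B}(\rho)-m_{T\setminus P(\sigma)}(\tau).\tag{3}$$

*Proof Sketch.* By Lemmas 4 and 5, covering all claims costs at most $v(\pi^*)-v(\tau)$. □

**Proposition 2.** *Let $\pi^*$ be optimal and $x=\mathbb E_{\tau\sim\mu}\,x^\tau$. Then $x$ is admissible, $x\ge\psi^\mu$, and $\phi=\mathrm{PrioShare}(W,\succ,x)$ satisfies $\mathbb E_\mu\phi_S\ge\psi^\mu(S)$ for every top set $S$.*

*Proof Sketch.* Draw the realized order and the reference order independently from $\mu$. By (3), the gain of $S$ is bounded below by an expression that changes sign when the two orders are exchanged. □

## 5 Stable and Shapley-compliant: Best of Both Worlds

**Theorem 2 (Main theorem).** *For every monotone convex TCG, every optimal order $\pi^*$ and every prior $\mu$, there is a nonnegative rule $\phi$ satisfying SE and OIR such that*

- *(a) $\phi$ stabilizes $\pi^*$;*
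- *(b) $\mathbb E_{\pi\sim\mu}\,\phi_i(\pi)=\psi^\mu_i$ for every agent $i$;*
- *(c) $\phi_i(\pi^*)\ge\psi^\mu_i$ for every agent $i$.*

*The rule is a convex combination of at most $n$ PrioShare rules.*

*Proof.* Proposition 2 and Lemma 2 give, for each priority order, a rule that is safe for the queue list, satisfies (c), and meets the hypothesis of Lemma 3. That lemma gives a convex combination satisfying (b). Safety and (c) survive convex combinations, and Lemma 1 gives (a). □

The combination averages payments, so the rule is deterministic and is described by $O(n^2)$ numbers. Property (b) is fairness when agents arrive at random. Property (c) is fairness when they play the equilibrium.

**Remark (classical games).** Let the worth be order-independent, so that every full order is optimal. Then (c) forces $\phi(\pi^*)=\psi^\mu$. Given a coalition $A$, choose a target that begins with $A$. SE and OIR give $\psi^\mu(A)\ge v(A)$. So Theorem 2 contains the theorem of Shapley (1971) that the value of a convex game is in the core.

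Conversely, suppose (c) is attainable for all targets and priors in an order-independent game. Point priors then put every marginal vector in the core, which implies convexity (Ichiishi, 1981). Among monotone order-independent games, the theorem therefore holds on exactly the convex ones.

**Example 1 (I4OA and side payments).** There are three *hubs*, and four *clients* for each of the three pairs of hubs. A client contributes 1 if one of its two hubs precedes it. A hub contributes 1 if, for each of the two pairs containing it, some client of that pair precedes it. All other contributions are 0, so the game is convex.

If two hubs both contribute, some client of their pair precedes both and contributes nothing. With $h$ contributing hubs, the worth is thus at most $12+h-\binom h2\le13$.

A hub followed by its eight clients has worth 8. Let $H$ be the set of hubs. Summing these three constraints, any basis solution satisfies $24\le2x(N)-x(H)$, so $x(H)\le2$. Under the uniform prior each hub has value $1-\frac25+\frac19=\frac{32}{45}$, so $\psi^\mu(H)=\frac{32}{15}>2$.

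Hence no basis solution dominates $\psi^\mu$. I4OA together with (b) would produce one. So would (c) together with the requirement that no coalition can raise its *total* reward, since any coalition can arrive first. Neither strengthening of Theorem 2 is possible.

**Example 2 (the empty sequence).** Agents 1 and 2 each contribute 1 if they are first, agent 3 contributes 1 if it is third, and all other contributions are 0. The inequality of Definition 2 holds for all nonempty $\rho$, and $(1,1,0)$ is a basis solution.

Under the uniform prior, agent 2 has value $1/3$. It receives at least 1 whenever it is first, so a fair rule pays it 0 in all other full orders. It therefore deviates from $(1,2,3)$. Symmetrically, agent 1 deviates from $(2,1,3)$. No fair rule makes an optimal order even a Nash equilibrium.

### 5.1 Pairwise Precedence Games

A *pairwise precedence game* has the form
$$v(\rho)=\sum_{i\in P(\rho)}a_i+\sum_{j\text{ precedes }i\text{ in }\rho}a_{ji},\qquad a_i,\ a_{ji}\ge0.$$
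These games are convex. Finding an optimal order in them is the maximum acyclic subgraph problem.

**Theorem 3.** *For every pairwise precedence game and every optimal $\pi^*$, some rule satisfies I4OA, OIR and SE and is fair for the uniform prior. Writing $\psi$ for the extended Shapley value, it pays*
$$\phi_i(\pi^*)=\psi_i+\tfrac12\sum_{j<i}(a_{ji}-a_{ij}).\tag{4}$$

*Proof Sketch.* The vector (4) is a basis solution between $\psi$ and $2\psi$. We use it as the cap vector for the full list, and pair each order with its reversal. □

### 5.2 Running Time

Finding an optimal order is NP-hard already for pairwise precedence games. Our construction does not need to be given one.

**Theorem 4.** *Suppose we have a value oracle for a monotone convex TCG with maximum worth $V$, a sampling oracle for $\mu$, any full sequence $\pi^*$, and $\varepsilon,\delta\in(0,1)$. In time polynomial in $n$, $1/\varepsilon$, $\log(1/\delta)$ and the bit length of the worths, one can return either*

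- *a full sequence of larger worth than $\pi^*$; or*
- *a rule, evaluable online in polynomial time, that stabilizes $\pi^*$.*

*With probability at least $1-\delta$, any rule returned satisfies $|\mathbb E_\mu\phi_i-\psi_i^\mu|\le\varepsilon V$ and $\phi_i(\pi^*)\ge\psi_i^\mu-\varepsilon V$ for all $i$.*

*Proof Sketch.* Only $O(n^3)$ claims matter for each reference sequence. If covering them is too expensive, Lemma 4 produces a better order. Otherwise we mix PrioShare rules by repeatedly giving priority to underpaid agents. □

Sampling affects only fairness. SE, OIR and stability hold with certainty. For integer worths, restarting from each improved order ends after at most $V$ restarts.

## 6 Conclusions and Future Work

In convex TCGs, exact Shapley fairness is compatible with irrevocable, budget-balanced payments that sustain the optimal order against individual and coalitional deviations. It suffices to cap two agents after a deviation.

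The results have four limitations. *(i) Information.* The worth function is known. *(ii) Convexity.* Theorems 2 and 4 use Definition 2, under which an agent's contribution depends on who precedes it but not on their internal order. *(iii) Equilibrium selection.* Other equilibria may exist, and we do not claim that play after a deviation maximizes worth. *(iv) Indifference.* A watched agent may be indifferent to a deviation. An arbitrarily small bonus to each agent at $\pi^*$ removes this indifference, at the cost of SE at that one sequence.

It remains open whether (a) and (b) hold for the uniform prior when contributions increase only along subsequences, and whether they can be achieved by a rule that sees only the worths of agents already present.

## References

- Alaei, S., Fu, H., Haghpanah, N., Hartline, J., Malekian, A. (2012). Bayesian optimal auctions via multi- to single-agent reduction. *EC*.
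- Aumann, R. J. (1959). Acceptable points in general cooperative $n$-person games. *Contributions to the Theory of Games IV*.
- Aziz, H., Guo, Y., Sun, Z. (2025). Participation incentives in online cooperative games. arXiv:2502.19791.
- Bird, C. G. (1976). On cost allocation for a spanning tree: a game theoretic approach. *Networks* 6.
- Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6.
- Border, K. C. (1991). Implementation of reduced form auctions: a geometric approach. *Econometrica* 59.
- Cai, Y., Daskalakis, C., Weinberg, S. M. (2012). An algorithmic characterization of multi-dimensional mechanisms. *STOC*.
- Caragiannis, I., Rathi, N. (2022). Optimizing over serial dictatorships. arXiv:2202.08097.
- Ge, Y., Zhang, Y., Zhao, D., Tang, Z. G., Fu, H., Lu, P. (2024). Incentives for early arrival in cooperative games. *AAMAS*.
- Goyal, A., Doshi, D., Nath, S. (2025). Sequential solution concepts in cooperative games with generalized characteristic functions. arXiv preprint.
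- Granot, D., Huberman, G. (1981). Minimum cost spanning tree games. *Math. Programming* 21.
- Ichiishi, T. (1981). Super-modularity: applications to convex games and to the greedy algorithm for LP. *J. Econ. Theory* 25.
- Legros, P., Matthews, S. A. (1993). Efficient and nearly-efficient partnerships. *Rev. Econ. Studies* 60.
- Lim, T. (2026). Stable allocations, unstable payment paths: the Shapley value and voluntary coalition formation. arXiv:2609.20421. Also titled *Complementarity, strategic delay, and the timing of compensation*.
- Michalak, T. P., et al. (2014). Implementation and computation of a value for generalized characteristic function games. *ACM Trans. Econ. Comput.* 2.
- Nowak, A. S., Radzik, T. (1994). The Shapley value for $n$-person games in generalized characteristic function form. *Games Econ. Behav.* 6.
- Sánchez, E., Bergantiños, G. (1997). On values for generalized characteristic functions. *OR Spektrum* 19.
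- Schrijver, A. (1986). *Theory of Linear and Integer Programming*. Wiley.
- Shapley, L. S. (1971). Cores of convex games. *Int. J. Game Theory* 1.
- Sprumont, Y. (1990). Population monotonic allocation schemes for cooperative games with transferable utility. *Games Econ. Behav.* 2.

## A Appendix to Section 3

### A.1 Proof of Lemma 1

Let $x=\phi(\pi^*)$.

*Commitment game.* In a full sequence $\pi\ne\pi^*$, the jumper $j$ precedes the laggard $\ell<j$. Agents outside a deviating coalition keep their relative order, so the coalition contains $j$ or $\ell$. Both lie in $W(\pi)$, so that member does not gain.

*Round-by-round game.* After each first departure from $\pi^*$, fix any subgame-perfect equilibrium of the remaining finite game. One exists in mixed strategies by backward induction. After the prefix $(1,\dots,k-1)$, let agent $k$ choose delay 1, agent $k+1$ (if there is one) choose 2, and all others choose 3. This produces $\pi^*$.

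Consider a one-round deviation by agent $i$ at this prefix. If $k$ still joins, $i$ receives $x_i$. Otherwise one of two things happens.

- $i\neq k$ and $i$ joins. Then $i$ is the jumper.
- $i=k$ and $k+1$ joins. Then $i$ is the only overtaken agent, so it will be the laggard.

In both cases $i$ is watched in every full continuation and receives at most $x_i$. The one-shot deviation principle completes the proof. □

### A.2 Proof of Lemma 2

We show by induction on the length of $\rho$ that the whole worth is distributed and that $\phi_i(\rho)\le x_i$ for $i\in W(\rho)$.

Consider the arrival that produces $\rho$. Each agent of $W(\rho)$ is either the newcomer, who holds 0, or was watched before this arrival. So it starts at or below its cap, and the algorithm keeps it there. If some present agent is unwatched, the increment is exhausted. If all are watched, it is exhausted because $x(P(\rho))\ge v(\rho)$. This gives SE. All payments are nonnegative, which gives nonnegativity and OIR.

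At $\pi^*$ we have $\phi(\pi^*)\le x$ with equal totals. Hence $\phi(\pi^*)=x$ and the rule is $W$-safe.

Now let $\rho$ be an $S$-watched prefix of $\pi$. At $\rho$, the set $S$ holds at most $x(S\cap P(\rho))$. Afterwards it receives at most $v(\pi)-v(\rho)$. This proves "$\le$" in (1).

For equality, let $\rho$ be the last prefix at whose final arrival some agent of $T$ receives a positive amount, or $\rho=\emptyset$ if there is none. That money was first offered to every present agent of $S$, so all of them are watched and at their caps. All later increments go to $S$. Thus $\rho$ is $S$-watched and attains equality.

Formula (2) follows from $v(\pi)-v(\rho)=m_{S\setminus P(\rho)}(\pi)+m_{T\setminus P(\rho)}(\pi)$. □

### A.3 Proof of Lemma 3

Put $\Delta^\succ=\mathbb E_\mu\phi^\succ-\psi^\mu$. By SE, $\Delta^\succ(N)=0$. Given $w\in\mathbb R^N$, choose $i_1\succ\dots\succ i_n$ with $w_{i_1}\ge\dots\ge w_{i_n}$. Summation by parts gives
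$$w\cdot\Delta^\succ=\sum_{k=1}^{n-1}(w_{i_k}-w_{i_{k+1}})\,\Delta^\succ(\{i_1,\dots,i_k\})\ \ge\ 0.\tag{5}$$
So no hyperplane strictly separates $0$ from the finitely many vectors $\Delta^\succ$, and $0$ lies in their convex hull. They lie in a space of dimension $n-1$, so $n$ of them suffice by Carathéodory's theorem. □

### A.4 Proof of Theorem 1

The implication $2\Rightarrow1$ is immediate.

$1\Rightarrow3$. Let $x=\phi(\pi^*)$. By SE and OIR, $x(P(\rho))\ge v(\rho)$ for each prefix $\rho$ of $\pi^*$. Any agent can arrive first and secure $v(i)$, so $x_i\ge v(i)$. Each of agents 1 and 2 can bring about $(2,1,3,\dots,n)$ alone, so $x_1+x_2\ge v(2,1)$. Since $x(N)=v(\pi^*)$, statement 3 follows.

$3\Rightarrow2$. Put $x_i=v(i)$ for $i\ge2$ and $x_1=v(\pi^*)-\sum_{i\ge2}v(i)$. The inequality for $\rho=(1)$ gives $x_1\ge v(1)\ge0$.

Consider a sequence that is $N$-watched for the queue list and is not a prefix of $\pi^*$. It is a singleton, or it is a pair $(j,\ell)$ containing $[j]$, which must be $(2,1)$. So statement 3 makes $x$ admissible. Apply Lemmas 2 and 1 with any priority order. □

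## B Appendix to Section 4

### B.1 Proof of Lemma 4

Write $S_a,T_a,\rho_a,\sigma_a,A_a,K_a,Z_a$ for the data of $C_a$. Discard the claims with $K_a=\emptyset$, whose excess is at most 0. Top sets are nested, so we can number the others with $S_1\supseteq\dots\supseteq S_q$. Let $Z=\bigcup_aZ_a$.

Let $\sigma'_a$ be the longest prefix of $\sigma_a$ that contains no agent of $K_{a+1}\cup\dots\cup K_q$. Form the list
$$\sigma'_1,\ \rho_1,\ \sigma'_2,\ \rho_2,\ \dots,\ \sigma'_q,\ \rho_q,\ \tau,$$
and let $\pi'$ keep the first occurrence of each agent. If $i$ first occurs in a piece $\alpha$ of the list, all its predecessors in $\alpha$ precede it in $\pi'$. By convexity,
$$m_i(\pi')\ge m_i(\alpha).\tag{6}$$

*Step 1: each $i\in K_a$ first occurs in $\rho_a$.* It is not in $\sigma'_a$, since $K_a$ avoids $\sigma_a$. It is not in $\sigma'_b$ for $b<a$, by the definition of $\sigma'_b$. If it were in $\rho_b$ for some $b<a$, then $i\in S_a\subseteq S_b$ would put it in $A_b\cap A_a=\emptyset$.

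*Step 2: $P(\rho_a)\setminus P(\sigma'_a)\subseteq K_a\cup Z$.* If $\sigma'_a=\sigma_a$, this holds by the definitions of $K_a$ and $Z_a$. Otherwise, let $i$ be the agent that follows $\sigma'_a$ in $\sigma_a$. Then $i\in K_b$ for some $b>a$. We treat the agents of $T_a$ and of $S_a$ separately.

Both $\sigma_b$ and $\sigma'_a+i$ are prefixes of $\tau$, and $i\notin P(\sigma_b)$. So $\sigma_b$ is a prefix of $\sigma'_a$. As $T_a\subseteq T_b$, we get $T_a\setminus P(\sigma'_a)\subseteq Z_b$.

Next, $A_a$ and $B_a:=S_a\cap P(\sigma_a)$ are thin subsets of $S_a$. We have $i\in B_a\setminus A_a$, and $A_a\setminus B_a=K_a\ne\emptyset$. The two sets are not nested, so they are disjoint. Hence $S_a\cap P(\rho_a)=A_a=K_a$, which proves the step.

*Step 3: the worth of $\pi'$.* By Step 1 and (6), each $i\in K_a$ has $m_i(\pi')\ge m_i(\rho_a)$. By Step 2, an agent outside $Z\cup\bigcup_aK_a$ cannot first occur in any $\rho_a$. It therefore first occurs in a prefix of $\tau$, and (6) gives $m_i(\pi')\ge m_i(\tau)$. All remaining contributions are nonnegative. The sets $K_a$ are disjoint, so
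$$v(\pi')\ge v(\tau)+\sum_a\big(m_{K_a}(\rho_a)-m_{K_a}(\tau)\big)-m_Z(\tau).$$
Finally, $m_Z(\tau)\le\sum_am_{Z_a}(\tau)$. □

### B.2 Proof of Lemma 5

Claims with empty support have excess at most 0 and can be ignored. Let $\mathcal Q$ be the family of nonempty sets $S\cap[k]$, where $S$ ranges over all top sets. Every nonempty support is a singleton or lies in $\mathcal Q$. For such a set $A$, let $d(A)$ be the maximum of 0 and the excesses of the claims with support $A$. Write $d_i=d(\{i\})$.

Call $r$ a *record* if $r\succ i$ for all $i<r$. Records increase in both index and priority. We use three facts.

1. The records in $S\cap[k]$ are consecutive in the list of records. Indeed, $S$ selects a final segment of that list and $[k]$ selects an initial segment.
2. Each $S\cap[k]\in\mathcal Q$ contains a record, namely the agent of highest priority in $[k]$.
3. Two members of $\mathcal Q$ with no common record are disjoint. Indeed, a nonempty intersection is again in $\mathcal Q$.

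Consider the linear program with one variable $z_r\ge0$ for each record:
$$\min\sum_rz_r\quad\text{subject to}\quad\sum_{r\in A}z_r\ \ge\ d(A)-\sum_{i\in A}d_i\qquad(A\in\mathcal Q).$$
It is feasible by fact 2. By fact 1 its matrix has the consecutive-ones property, so it is totally unimodular (Schrijver, 1986, Chapter 19). The dual therefore has an integral optimal solution.

That solution selects a family $\mathcal F\subseteq\mathcal Q$ in which no two sets share a record. These sets are disjoint by fact 3. For an optimal $z$, strong duality gives
$$\sum_rz_r=\sum_{A\in\mathcal F}\Big(d(A)-\sum_{i\in A}d_i\Big).$$
Put $y_i=d_i+z_i$, with $z_i=0$ for non-records. Then $y(A)\ge d(A)$ for every nonempty support $A$, and
$$y(N)=\sum_{A\in\mathcal F}d(A)+\sum_{i\notin\bigcup\mathcal F}d_i .$$
Drop the zero terms, and choose a claim attaining each remaining term. These claims have disjoint supports and total excess $y(N)$. □

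### B.3 Proof of Proposition 1

Apply Lemma 5 to all claims, and then Lemma 4 to the resulting subcollection. This gives $y\ge0$ and a full sequence $\pi'$ with
$$v(\tau)+y(N)\le v(\pi')\le v(\pi^*).\tag{7}$$
Increase $y_1$ until $v(\tau)+y(N)=v(\pi^*)$, and put $x^\tau=m(\tau)+y$. Then $x^\tau\ge m(\tau)\ge0$ and $x^\tau(N)=v(\pi^*)$.

If $\rho$ and $\sigma$ are $S$-watched, they are $S$-thin, so $(S,\rho,\sigma)$ is a claim with $K=A\setminus B$. Therefore
$$x^\tau(A)\ge m_A(\tau)+m_{A\setminus B}(\rho)-m_{A\setminus B}(\tau)-m_{T\setminus P(\sigma)}(\tau),$$
which is (3). Taking $S=N$ and $\sigma=\emptyset$ gives $x^\tau(P(\rho))\ge v(\rho)$ for every $N$-watched $\rho$. So $x^\tau$ is admissible. □

### B.4 Proof of Proposition 2

Admissibility is preserved by averaging, and $x\ge\mathbb E_\mu m(\tau)=\psi^\mu$.

Fix a top set $S$. For each full $\pi$, choose an $S$-watched prefix $\rho^\pi$ that minimizes $g(x;\pi,\cdot)$. Put
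$$A^\pi=S\cap P(\rho^\pi),\qquad L(\pi)=m_{T\setminus P(\rho^\pi)}(\pi).$$
For full sequences $\pi$ and $\tau$, apply (3) with $\rho=\rho^\pi$ and $\sigma=\rho^\tau$. Since $\rho^\pi$ is a prefix of $\pi$, its agents have the same contributions in both. Substituting into (2) gives
$$g(x^\tau;\pi,\rho^\pi)\ \ge\ m_{A^\pi\cap A^\tau}(\tau)-m_{A^\pi\cap A^\tau}(\pi)+L(\pi)-L(\tau)\ =:\ F(\pi,\tau).$$
Observe that $F(\pi,\tau)=-F(\tau,\pi)$.

Let $\pi$ and $\tau$ be independent with law $\mu$. The function $g$ is affine in its first argument, so Lemma 2 gives
$$\mathbb E_\mu\phi_S-\psi^\mu(S)=\mathbb E_\pi\,g(x;\pi,\rho^\pi)=\mathbb E_{\pi,\tau}\,g(x^\tau;\pi,\rho^\pi)\ge\mathbb E_{\pi,\tau}F(\pi,\tau)=0.\qquad\square$$

## C Appendix to Section 5

### C.1 Proof of Theorem 3

Here $\psi_i=a_i+\frac12\sum_{j\ne i}a_{ji}$. Let $x$ be the vector in (4).

*Step 1: $\psi\le x\le2\psi$.* Moving $i$ to the front of $\pi^*$ lowers the worth by $\sum_{j<i}(a_{ji}-a_{ij})$. This is nonnegative by optimality, so $x_i\ge\psi_i$. Also $x_i-\psi_i\le\frac12\sum_{j<i}a_{ji}\le\psi_i$.

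*Step 2: $x$ is a basis solution.* Let $D(X,Y)$ be the sum of $a_{ji}$ over $j\in X$ and $i\in Y$ with $j>i$. Write $\bar A=N\setminus A$. From (4),
$$x(A)=m_A(\pi^*)+\tfrac12\big(D(\bar A,A)-D(A,\bar A)\big).$$
In particular $x(N)=v(\pi^*)$.

Given $\rho$ with $P(\rho)=A$, append the agents of $\bar A$ in increasing order. The result has worth $v(\rho)+m_{\bar A}(\pi^*)+D(A,\bar A)$, which is at most $v(\pi^*)$. Hence
$$v(\rho)\le m_A(\pi^*)-D(A,\bar A)\le x(A).$$
So $x$ is admissible for the full list. By Lemma 2, every PrioShare rule with that list and caps $x$ satisfies I4OA and pays $x$ at $\pi^*$.

*Step 3: top sets receive their value.* Fix a priority order and a top set $S$. Let $\tilde\pi$ be the reversal of a full sequence $\pi$, so that $m(\pi)+m(\tilde\pi)=2\psi$. Take prefixes $\rho$ of $\pi$ and $\sigma$ of $\tilde\pi$. Put $X=P(\rho)$, $Y=P(\sigma)$, $U=X\setminus Y$ and $U'=Y\setminus X$. Then
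$$\begin{aligned}g(x;\pi,\rho)+g(x;\tilde\pi,\sigma)={}&2(x-\psi)(S\cap X\cap Y)\\&+\big[x(S\cap U)-m_{S\cap U}(\pi)+m_{T\setminus Y}(\tilde\pi)\big]\\&+\big[x(S\cap U')-m_{S\cap U'}(\tilde\pi)+m_{T\setminus X}(\pi)\big].\end{aligned}$$
The first term is nonnegative by Step 1.

Since $Y$ is a final segment of $\pi$, the set $U$ is an initial segment of $\pi$. So $x(U)\ge m_U(\pi)$ by Step 2. Using $x\le2\psi$,
$$x(S\cap U)-m_{S\cap U}(\pi)\ \ge\ m_{T\cap U}(\pi)-x(T\cap U)\ \ge\ -m_{T\cap U}(\tilde\pi).$$
As $T\cap U\subseteq T\setminus Y$, the first bracket is nonnegative. The second is nonnegative by symmetry.

Lemma 2 now gives $\phi_S(\pi)+\phi_S(\tilde\pi)\ge2\psi(S)$. Averaging over $\pi$ verifies the hypothesis of Lemma 3. The resulting convex combination is fair, satisfies I4OA, and pays $x$ at $\pi^*$. □

### C.2 Proof of Theorem 4

*Step 1: caps.* Fix $\succ$ and $\tau$. For each top set $S$, list $T$ in any order, and keep only the claims whose sequence $\rho$ is one of the following:

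- a prefix of $\pi^*$;
- $T$ followed by one agent of $S$;
- $T$ followed by $j$ and then $\ell$, where $\ell<j$ are the two smallest indices in $S$.

These sequences are $S$-thin, and they give $O(n^3)$ claims.

Let $\rho$ be any $S$-watched sequence with $A=S\cap P(\rho)\neq\emptyset$. Some listed sequence has the same set $A$ and gives each agent of $A$ at least the same predecessors. By convexity, covering the listed claims therefore suffices for (3). When $A=\emptyset$, (3) is trivial.

The proofs of Lemmas 4 and 5 yield $y$ and $\pi'$ in polynomial time, since they require only a small linear program and an optimal vertex of its dual. If $v(\tau)+y(N)>v(\pi^*)$, return $\pi'$, which is better than $\pi^*$. Otherwise construct $x^\tau$ as in Section B.3. Optimality of $\pi^*$ was used only in (7), so the conclusions of Propositions 1 and 2 remain valid.

*Step 2: mixing.* Draw $M$ samples from $\mu$, with $M$ specified below. Let $\hat\mu$ be their empirical distribution and $\hat\psi=\psi^{\hat\mu}$. Put $R=\lceil64/\varepsilon^2\rceil$ and $\Gamma^0=0$.

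In round $t=1,\dots,R$, give higher priority to agents with smaller $\Gamma^{t-1}_i$. Compute the rule $\phi^t$ of Proposition 2 for this priority order and the prior $\hat\mu$, unless Step 1 returns a better order. Put
$$\Delta^t=\mathbb E_{\hat\mu}\phi^t-\hat\psi,\qquad\Gamma^t=\Gamma^{t-1}+\Delta^t.$$
By (5) with $w=-\Gamma^{t-1}$, we have $\Gamma^{t-1}\cdot\Delta^t\le0$. Also $\|\Delta^t\|_2\le\|\Delta^t\|_1\le2V$. Hence $\|\Gamma^R\|_2^2\le4RV^2$.

Return $\phi=\frac1R\sum_t\phi^t$. This rule is safe for the queue list, so it stabilizes $\pi^*$. It satisfies $\phi(\pi^*)\ge\hat\psi$ and $|\mathbb E_{\hat\mu}\phi_i-\hat\psi_i|\le2V/\sqrt R\le\varepsilon V/4$. Processing an arrival takes one oracle call and $O(nR)$ further operations.

*Step 3: sampling error.* For $S\subseteq N$ and $x\in[0,V]^N$, let $f_{S,x}(\pi)$ be the right side of (1). It lies in $[0,V]$, because the empty prefix is $S$-watched. It is 1-Lipschitz in $x$ for the $\ell_1$ norm.

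Apply Hoeffding's inequality to the $n$ functions $m_i$, and to $f_{S,x}$ for all $2^n$ sets $S$ and all $x$ in a grid of mesh $\varepsilon V/(16n)$. A union bound shows that
$$M=O\!\big(\varepsilon^{-2}(n\log(n/\varepsilon)+\log(1/\delta))\big)$$
samples suffice for the following. With probability at least $1-\delta$, the empirical mean of every $m_i$ and every $f_{S,x}$, on or off the grid, is within $\varepsilon V/4$ of its true mean.

On full sequences, each $\phi^t_i$ equals a function $f_{S,x}$ or the difference of two such functions. On this event, therefore,
$$|\mathbb E_\mu\phi_i-\psi^\mu_i|\le\tfrac{\varepsilon V}2+\tfrac{\varepsilon V}4+\tfrac{\varepsilon V}4=\varepsilon V,\qquad\phi_i(\pi^*)\ge\hat\psi_i\ge\psi_i^\mu-\varepsilon V.\qquad\square$$
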